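# Polynomial lookahead on strongly convex functions. The exact tradeoff between rate and limit noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial Lookahead repeatedly restarts stochastic gradient descent (SGD) from a weighted average of its iterates. On a quadratic function it can have lower limit noise than SGD at the same rate of convergence. We determine how much of this advantage remains in the worst case over smooth strongly convex functions. We first prove a convergence bound with the optimal contraction factor for every choice of weights. We then find, in closed form, the infimum of the limit noise at a prescribed rate. The infimum of the ratio to the limit noise of SGD is exactly $(1-\sqrt{\mu/L})^2$. We also obtain the exact worst-case limiting error of averaged SGD with a constant step size.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

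where the objective is an expectation

$$f(x)=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)] \tag{2}$$

and only noisy gradients are available. If $f$ is smooth and strongly convex, SGD with a constant step converges linearly until it reaches a noise level. A smaller step lowers this level but slows the method. For gradient and momentum methods, this tradeoff was studied by Aybat et al. (2020), Mohammadi et al. (2021) and Van Scoy and Lessard (2021).

Beliakov (2022) proposed Polynomial Lookahead, also called Polynomial Dynamic Modification (PDM), to improve the tradeoff. It generalizes the Lookahead method of Zhang et al. (2019). He showed that PDM beats SGD on a one-dimensional quadratic. His main theorem gives linear convergence to a noise level on smooth strongly convex functions. As we explain in Section 3, that theorem cannot certify an advantage over SGD for any parameters.

Other analyses of Lookahead treat noiseless linear convergence (Pushkin and Barba, 2021) and excess risk (Zhou et al., 2021; Li and Lei, 2025). For quadratics, Shen and Li (2026) characterize minimax averaging weights. Beyond quadratics, Grimmer and Shen (2026) find the exact worst case of the last iterate of SGD with short steps on smooth convex functions. Hu and Ouyang (2026) express exact finite-horizon worst cases as semidefinite programs. Our question concerns an infinite horizon and an optimization over weight vectors of arbitrary length.

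The obstacle outside the quadratic case is bias, which averaging does not remove. The stationary bias of SGD with step $\gamma$ is $O(\gamma)$ under higher-order smoothness (Dieuleveut et al., 2020). For nonsmooth contractive iterations it can be of order $\sqrt\gamma$ (Zhang et al., 2024). Glasgow et al. (2022) determine the bias over short horizons up to absolute constants. We compute the worst-case long-run bias exactly and prove that it determines the best tradeoff available to PDM. To our knowledge, neither result was known.

## 2. Problem setup and assumptions

Fix $0<\mu<L$ and $\sigma>0$, and put $\kappa=L/\mu$. We use the assumptions of Beliakov (2022), with the conditioning made explicit.

**Assumption 1.** The function $f$ belongs to $F^2_{\mu,L}$: it is twice continuously differentiable, and its Hessian satisfies $\mu I\preceq H(x)\preceq LI$ for all $x$. Its minimizer is denoted by $x^*$.

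**Assumption 2.** The $j$-th gradient query, made at a point $x$, returns $\nabla f(x)+\xi_j$. The sequence $(\xi_j)$ is adapted to a filtration $(\mathcal F_j)$, and

$$\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0,\qquad \mathbb E[\|\xi_j\|^2\mid\mathcal F_{j-1}]\le\sigma^2 .$$

An *instance* consists of a finite dimension, a function and a noise sequence satisfying these assumptions, and a deterministic starting point. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $x_+=\max\{x,0\}$.

As in Beliakov (2022), the step size satisfies $0<\gamma\le 2/(L+\mu)$. Put

$$c=1-\gamma\mu,\qquad b=1-\gamma L,\qquad\text{so that}\qquad -c\le b<c<1 .$$

We will show that, at rate $s$, the infimum of the limit noise of PDM is $\eta(s)^2$ times the limit noise of SGD, where

$$\eta(s)=\frac{1+s}{2}-\frac12\sqrt{(1+s)\Big(s-1+\frac2\kappa\Big)},\qquad \frac{\kappa-1}{\kappa+1}\le s\le 1. \tag{3}$$

The precise statement is Theorem 5.8. Its lower bound uses only additive i.i.d. noise, so the answer is the same in that narrower model.

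## 3. Polynomial Dynamic Modification

The parameters of PDM are the step $\gamma$, an integer $k\ge1$, and weights $a_0,\dots,a_k\ge0$ with $\sum_i a_i=1$ and $a_0<1$. One slow iteration takes $\phi_T$ to $\phi_{T+1}$ through $k$ fast iterations:

$$\theta_0=\phi_T,\qquad \theta_i=\theta_{i-1}-\gamma\big(\nabla f(\theta_{i-1})+\xi_{kT+i}\big)\quad(1\le i\le k),\qquad \phi_{T+1}=\sum_{i=0}^k a_i\theta_i .$$

Lookahead is the case $a_1=\dots=a_{k-1}=0$, and SGD is the case $a_k=1$.

Define

$$p(z)=\sum_{i=0}^k a_iz^i,\qquad t=p(c),\qquad s=t^{1/k}\in[c,1).$$

Theorem 5.4 will show that $t$ is the exact worst-case contraction factor of a slow iteration. We therefore call $s$ the *rate* per gradient query. The *limit noise* is

$$V_{PDM}=\sup_{\text{instances}}\ \limsup_{T\to\infty}\mathbb E\|\phi_T-x^*\|^2 .$$

SGD has rate $s$ when its step is $(1-s)/\mu$. Its limit noise is then

$$V_{SGD}(s)=\frac{\sigma^2}{\mu^2}\,\frac{1-s}{1+s}$$

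(Beliakov, 2022, Lemma 5.10). We reserve a letter for the limit noise of SGD with the inner step $\gamma$:

$$W=V_{SGD}(c)=\frac{\gamma^2\sigma^2}{1-c^2}\ \ge\ V_{SGD}(s).$$

The main result of Beliakov (2022), his Theorem 5.9, is the inequality

$$\mathbb E\|\phi_{T+1}-x^*\|^2\le q\,\mathbb E\|\phi_T-x^*\|^2+C, \tag{4}$$

where

$$q=\sum_{i,j}a_ia_jc^{2\min\{i,j\}},$$

$$C=\frac{\gamma^2\sigma^2}{1+c}\Big(2\sum_{i,j}a_ia_j\min\{i,j\}+\frac{c-b}{2}\sum_{i<j}a_ia_j(j-i)(j-i-1)\Big).$$

Here $q\ge t^2$, strictly if at least two weights are positive. Bernoulli's inequality gives $1-q\le2(1-c)\sum_{i,j}a_ia_j\min\{i,j\}$. Hence the noise level $C/(1-q)$ guaranteed by (4) is always at least $W$.

## 4. Unidimensional quadratic problem

For $0\le z<1$, with the convention $0^0=1$, define

$$d_i(z)=\sum_{j=i}^k a_jz^{j-i},\qquad Q(z)=\gamma^2\sigma^2\,\frac{\sum_{i=1}^k d_i(z)^2}{1-p(z)^2}.$$

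Summing geometric series gives

$$\sum_{i=1}^k d_i(z)=\frac{1-p(z)}{1-z}. \tag{5}$$

Take $f(x)=\mu x^2/2$ with centered i.i.d. noise of variance $\sigma^2$. Then

$$\phi_{T+1}=t\phi_T-\gamma\sum_{i=1}^k d_i(c)\xi_{kT+i},$$

so $\mathbb E\phi_T^2\to Q(c)$, as in Beliakov (2022, Lemma 4.3). In particular, $V_{PDM}\ge Q(c)$.

We need a lower bound on $Q(c)$ that is accurate when $s$ is close to $c$. It uses the following fact, which is Lemma 4.7 of Beliakov (2022).

**Lemma 4.1.** *For every integer $j\ge1$, the function $\frac{(1-x)(1+x^j)}{(1+x)(1-x^j)}$ is nonincreasing on $(0,1)$.*

*Proof.* With $x=e^{-2y}$, the function equals $\tanh y/\tanh jy$. Its logarithmic derivative in $y$ is $2/\sinh 2y-2j/\sinh 2jy\ge0$. □

**Lemma 4.2.** *Let $v=V_{SGD}(s)/W\in(0,1]$ and $\beta=(1+v)/2$. Then*

$$\sqrt{Q(c)}\ \ge\ \frac{t}{1-\beta+\beta t}\,\sqrt{V_{SGD}(s)} .$$

*Proof.* Since $s\ge c$, Lemma 4.1 gives

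$$\frac{1-s^j}{1+s^j}\ge v\,\frac{1-c^j}{1+c^j}$$

for $j\ge1$, and this also holds for $j=0$. Applying the increasing map $x\mapsto(1+x)/(1-x)$ yields

$$s^{-j}\ge\psi(c^j),\qquad \psi(x)=\frac{\beta+(1-\beta)x}{1-\beta+\beta x}.$$

The function $\psi$ is convex on $(0,\infty)$ because $\beta\in[1/2,1]$. By Jensen's inequality,

$$\sum_{i=1}^k d_i(c)s^{-i}=\sum_{j=0}^k a_j\frac{s^{-j}-c^j}{1-cs}\ge\frac{\psi(t)-t}{1-cs}=\frac{1-t^2}{(1-c)(1+s)(1-\beta+\beta t)} .$$

The last equality uses $1-cs=\beta(1-c)(1+s)$. We also have

$$\sum_{i=1}^k s^{-2i}=\frac{1-t^2}{t^2(1-s^2)}.$$

The Cauchy–Schwarz inequality now gives

$$Q(c)\ge\frac{\gamma^2\sigma^2}{(1-c)^2}\,\frac{1-s}{1+s}\,\frac{t^2}{(1-\beta+\beta t)^2}.$$

Since $1-c=\gamma\mu$, this is the claim. □

## 5. Strongly convex case

In the proofs we translate $x^*$ to $0$ and write $G(x)=x-\gamma\nabla f(x)$.

### 5.1. Hessian reformulation

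Beliakov (2022) writes $G(x)$ as $\frac{b+c}{2}x$ plus a remainder bounded by a multiple of $\|x\|$. We choose a different linear part, for which the remainder is controlled by the decrease of $\|x\|^2$. This is a dissipation inequality of the kind used in the control-theoretic analysis of optimization methods (Lessard et al., 2016).

Let $u(z)=(1+z)/(1-z)$. Define $\lambda$, $\rho$ and $B$ by

$$u(\lambda)=\sqrt{u(b)u(c)},\qquad \rho=\frac{c-\lambda}{\sqrt{1-c^2}},\qquad B=\frac{\rho\gamma\sigma}{1-\lambda}.$$

Then $b<\lambda<c$. Moreover $\lambda\ge0$, because $u(b)u(c)\ge u(-c)u(c)=1$.

**Lemma 5.1.** *For all real $z$,*

$$(z-\lambda)^2-\rho^2(1-z^2)=(1+\rho^2)(z-b)(z-c). \tag{6}$$

*Furthermore,*

$$\eta(c)=\frac{c-\lambda}{1-\lambda},\qquad B=\eta(c)\sqrt W=\frac{\gamma\sigma}{2}\left(\sqrt{\frac{2}{\gamma\mu}-1}-\sqrt{\frac{2}{\gamma L}-1}\right). \tag{7}$$

*The function $\eta$ is decreasing, and $\eta(1)=1-\kappa^{-1/2}$.*

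*Proof.* For $|z|<1$,

$$\frac{(z-\lambda)^2}{(1-z^2)(1-\lambda^2)}=\frac14\left(\frac{u(z)}{u(\lambda)}+\frac{u(\lambda)}{u(z)}-2\right).$$

The right side takes the same value at $b$ and at $c$. The left side of (6) vanishes at $c$ by the definition of $\rho$, so it also vanishes at $b$. Comparing leading coefficients proves (6).

Next,

$$\frac{c-\lambda}{1-\lambda}=\frac{1+c}{2}-\frac{1-c}{2}\,u(\lambda).$$

Substituting $1-b=\kappa(1-c)$ shows that this equals $\eta(c)$. Multiplying by $\sqrt W$ gives $B=\frac{\gamma\sigma}{2}\big(\sqrt{u(c)}-\sqrt{u(b)}\big)$, which is (7).

Finally, put $X=1+s$ and $Y=s-1+2/\kappa$, so that $X>Y>0$. Then $2\eta'(s)=1-\frac{X+Y}{2\sqrt{XY}}<0$. The value $\eta(1)$ is read off from (3). □

**Lemma 5.2.** *The map $G$ is $c$-Lipschitz, and*

$$\|G(x)-\lambda x\|^2\le\rho^2\big(\|x\|^2-\|G(x)\|^2\big)\qquad\text{for all }x.$$

*Proof.* We have $G(x)-G(y)=S(x-y)$, where

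$$S=I-\gamma\int_0^1H(y+r(x-y))\,dr$$

is symmetric with spectrum in $[b,c]\subseteq[-c,c]$. This gives the Lipschitz bound. By (6), $(S-\lambda I)^2\preceq\rho^2(I-S^2)$. Taking $y=0$ gives the second claim. □

### 5.2. PDM analysis

We first separate the effect of the starting point from that of the noise.

**Lemma 5.3.**

1. *Two runs on the same function with the same noise vectors satisfy $\|\phi_T-\phi_T'\|\le t^T\|\phi_0-\phi_0'\|$.*
2. *In a run started at $0$, all slow and fast iterates have second moment at most $W$.*
3. *$V_{PDM}$ is the supremum of $\mathbb E\|\phi_T\|^2$ over all $T$ and all instances started at $0$.*

*Proof.* The distance between the $i$-th fast iterates of the two runs is at most $c^i\|\phi_T-\phi'_T\|$. Averaging with the weights $a_i$ gives part 1.

Assumption 2 gives

$$\mathbb E\|\theta_i\|^2\le\mathbb E\|G(\theta_{i-1})\|^2+\gamma^2\sigma^2\le c^2\,\mathbb E\|\theta_{i-1}\|^2+\gamma^2\sigma^2. \tag{8}$$

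Thus a fast iteration preserves the bound $W$. So does a convex combination, which proves part 2.

By part 1, $V_{PDM}$ is at most the supremum in part 3. For the converse, fix a run started at $0$ and a time $T$. Build a new noise sequence from independent copies of $(\xi_1,\dots,\xi_{kT})$, inserting $j$ noiseless slow iterations before the $j$-th copy. This sequence satisfies Assumption 2 in its natural filtration.

Start the new run at $0$. When the $j$-th copy begins, its iterate has $L^2$ norm at most $t^j\sqrt W$. By part 1, the norm at the end of that copy is at least $\|\phi_T\|_{L^2}-t^{j+T}\sqrt W$. Letting $j\to\infty$ gives $V_{PDM}\ge\mathbb E\|\phi_T\|^2$. □

We measure the variation of the weights by

$$\nu=a_1+\sum_{i=1}^{k-1}(a_{i+1}-a_i)_+ .$$

**Theorem 5.4.** *For every instance and every $T\ge0$,*

$$\|\phi_T-x^*\|_{L^2}\le t^T\|\phi_0-x^*\|+\sqrt{V_{PDM}}, \tag{9}$$

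*and $t$ cannot be replaced by a smaller number. Moreover,*

$$\sqrt{V_{PDM}}\le\min\left\{\sqrt W,\ \ \sqrt{Q(\lambda)}+B\sqrt{1+\frac{\nu}{(1-c^2)(1-p(\lambda))}}\right\}. \tag{10}$$

*Proof.* Inequality (9) and the bound $V_{PDM}\le W$ follow from Lemma 5.3. On $f(x)=\mu x^2/2$ without noise we have $\phi_T=t^T\phi_0$. Letting $|\phi_0|\to\infty$ shows that $t$ is optimal.

For the remaining bound, Lemma 5.3 allows us to take $\phi_0=0$. Write $d_i=d_i(\lambda)$. Within one slow iteration, put

$$r_i=G(\theta_{i-1})-\lambda\theta_{i-1},\qquad D_i=\mathbb E\|\theta_i\|^2\in[0,W].$$

Then $\theta_i=\lambda\theta_{i-1}+r_i-\gamma\xi_{kT+i}$. It follows that $\phi_T=X_T+Y_T$, where $X_0=Y_0=0$ and

$$X_{T+1}=p(\lambda)X_T-\gamma\sum_{i=1}^kd_i\xi_{kT+i},\qquad Y_{T+1}=p(\lambda)Y_T+\sum_{i=1}^kd_ir_i .$$

The noise vectors are orthogonal in $L^2$, so $\mathbb E\|X_T\|^2\le Q(\lambda)$.

By Lemma 5.2 and the first inequality in (8),

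$$\mathbb E\|r_i\|^2\le\rho^2(D_{i-1}-D_i+\gamma^2\sigma^2).$$

For $0\le l<k$, summation by parts gives

$$\sum_{i=1}^{k-l}a_{i+l}(D_{i-1}-D_i)\le W\Big(a_{l+1}+\sum_{j=l+1}^{k-1}(a_{j+1}-a_j)_+\Big)\le W\nu .$$

Multiplying by $\lambda^l$ and summing over $l$, we obtain

$$\sum_{i=1}^k d_i(D_{i-1}-D_i)\le \frac{W\nu}{1-\lambda}.$$

Together with Cauchy–Schwarz and (5), this yields

$$\begin{aligned}
\mathbb E\Big\|\sum_{i=1}^k d_ir_i\Big\|^2
&\le\Big(\sum_{i=1}^k d_i\Big)\sum_{i=1}^k d_i\,\mathbb E\|r_i\|^2\\
&\le\frac{\rho^2(1-p(\lambda))}{(1-\lambda)^2}\Big(\gamma^2\sigma^2(1-p(\lambda))+W\nu\Big)\\
&=(1-p(\lambda))^2B^2\Big(1+\frac{\nu}{(1-c^2)(1-p(\lambda))}\Big).
\end{aligned}$$

By the triangle inequality and induction on $T$,

$$\|Y_T\|_{L^2}\le B\sqrt{1+\frac{\nu}{(1-c^2)(1-p(\lambda))}} .$$

Adding the bounds for $X_T$ and $Y_T$ proves (10). □

Since $t^2\le q$ and $W\le C/(1-q)$, both the rate and the noise level are at least as good as those of (4) for all parameters.

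An important example is the *tail average*, in which $a_i=1/w$ for $k-w<i\le k$, where $1\le w\le k$. For $0\le z\le c$ we then have $d_i(z)\le1/(w(1-z))$. Using (5), we get

$$\nu=\frac1w,\qquad Q(z)\le\frac{\sigma^2}{\mu^2w},\qquad p(\lambda)\le t\le\min\Big\{c^{k-w},\frac1{w(1-c)}\Big\}. \tag{11}$$

For fixed $\gamma$ and $w\to\infty$, the right side of (10) tends to $B$, whereas the constant $C$ in (4) tends to infinity.

### 5.3. Lower bounds

Piecewise quadratic functions were used to produce bias by Woodworth et al. (2020) and Glasgow et al. (2022). To reach the exact constant, we use the squared distance to a circular cone. We spread the noise over many coordinates so that its effect on norms is almost deterministic. This device also appears, for quadratics, in Shen and Li (2026).

Define positive constants $\tau$, $\omega$ and $N$ by

$$\tau^2=\frac{(\lambda-b)(1-c)}{(c-\lambda)(1-b)},\qquad \omega=\frac{c-b}{1+\tau^2},\qquad N=\frac{\gamma\sigma}{\sqrt{1-\lambda^2}} .$$

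**Lemma 5.5.** *We have $\tau<1$ and*

$$(1-c)B=\tau(c-\lambda)N,\qquad \omega(N-\tau B)=(c-\lambda)N,\qquad \tau N=(1-\eta(c))\sqrt W .$$

*Proof.* First,

$$\tau^2=\frac{u(\lambda)-u(b)}{u(c)-u(\lambda)}=\sqrt{\frac{u(b)}{u(c)}}<1.$$

Evaluating (6) at $z=\lambda$ and at $z=1$, and dividing, gives

$$\frac{B^2}{N^2}=\frac{\rho^2(1-\lambda^2)}{(1-\lambda)^2}=\frac{(\lambda-b)(c-\lambda)}{(1-b)(1-c)} .$$

This proves the first identity and shows that $N-\tau B=\frac{1-\lambda}{1-b}N$. Since

$$1+\tau^2=\frac{(c-b)(1-\lambda)}{(c-\lambda)(1-b)},$$

the second identity follows. The third follows from the first and (7). □

On $\mathbb R\times\mathbb R^n$, let

$$K=\{(m,y):\|y\|\le\tau m\},\qquad f_0(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{2}\operatorname{dist}(x,K)^2 .$$

Since $K$ is closed and convex, $f_0$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Its minimizer is $0$.

Let $f_\delta$ be the convolution of $f_0$ with a smooth probability density supported in the ball of radius $\delta$. Then $f_\delta\in F^2_{\mu,L}$, and $\|\nabla f_\delta-\nabla f_0\|\le L\delta$ everywhere. Letting $\delta\to0$ in Lemma 5.2 shows that the gradient step $G_0$ of $f_0$ is $c$-Lipschitz.

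For $m\ge0$ and $h=\|y\|$, projection onto $K$ gives

$$G_0(m,y)=\Big(cm+\tau g,\ (ch-g)\frac yh\Big),\qquad g=\omega(h-\tau m)_+,$$

where the second component is zero if $y=0$. Now add a vector of length $\gamma\sigma$ orthogonal to both $y$ and the axis of the cone. The pair $(m,h)$ is sent to

$$\Phi(m,h)=\Big(cm+\tau g,\ \sqrt{(ch-g)^2+\gamma^2\sigma^2}\Big).$$

The map $\Phi$ preserves $[0,\infty)^2$. It is $c$-Lipschitz there, being the composition of $G_0$ for $n=1$ with a $1$-Lipschitz map. By Lemma 5.5, its fixed point is $(B,N)$.

Averaging can make $h$ small, and this interrupts the drift along the axis. The next lemma bounds the resulting loss uniformly in $h$.

**Lemma 5.6.** *Let $m_0,h_0\ge0$ and $(m_i,h_i)=\Phi^i(m_0,h_0)$. Then for all $i\ge0$,*

$$m_i\ge B-c^i\big((B-m_0)_++\tau N\big).$$

*Proof.* Rescale $m$, $h$ and $\sigma$ by a common factor so that $N=1$. Then $\gamma^2\sigma^2=1-\lambda^2$. Put

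$$A=(B-m_0)_++\tau,\qquad g_*=c-\lambda,\qquad g_i=\omega(h_i-\tau m_i)_+,\qquad \ell_i=g_*-g_i,$$

$$J_i=\frac{m_i-B+c^iA}{\tau},\qquad P_i=1-h_i-\tau c^iA,\qquad Z_i=\omega(P_i+\tau^2J_i).$$

We must prove that $J_i\ge0$ for all $i$. Initially $J_0\ge1$ and $P_0\le1-\tau^2$.

Lemma 5.5 gives $Z_i=g_*-\omega(h_i-\tau m_i)$ and $m_{i+1}-B=c(m_i-B)-\tau\ell_i$. Cauchy–Schwarz with the unit vector $(\lambda,\sqrt{1-\lambda^2})$ gives

$$h_{i+1}\ge\lambda(ch_i-g_i)+1-\lambda^2,$$

that is, $1-h_{i+1}\le\lambda(c(1-h_i)-\ell_i)$. Since $0\le\lambda<1$, we obtain

$$\ell_i=\min\{g_*,Z_i\},\qquad J_{i+1}=cJ_i-\ell_i,\qquad P_{i+1}\le\lambda(cP_i-\ell_i). \tag{12}$$

*Case $b\ge0$.* We show by induction that $J_i\ge0$ and $P_i\le J_i$. Both hold at $i=0$. If they hold at $i$, then

$$\ell_i\le Z_i\le(c-b)J_i\le cJ_i.$$

Hence $J_{i+1}\ge0$ and $P_{i+1}\le\lambda J_{i+1}\le J_{i+1}$.

*Case $b<0$.* From $\tau<1$ and $b\ge-c$ we have

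$$\omega\tau^2\le\frac{\omega(1+\tau^2)}2=\frac{c-b}2\le c. \tag{13}$$

Call an index $i$ *safe* if $J_i\ge0$ and $Z_i\le cJ_i$.

We first show that if $i$ is safe, then so is $i+1$. By (12), $J_{i+1}\ge0$ and

$$Z_{i+1}\le\lambda\big(cZ_i-(c-b)\ell_i\big)+(1-\lambda)\omega\tau^2J_{i+1}. \tag{14}$$

If $Z_i\ge0$, then $\ell_i\ge0$, and so $cZ_i+b\ell_i\le c^2J_i$. If $Z_i<0$, then $cZ_i+b\ell_i=(c+b)Z_i\le0\le c^2J_i$. In both cases,

$$cZ_i-(c-b)\ell_i\le c^2J_i-c\ell_i=cJ_{i+1}.$$

Now (13) and (14) give $Z_{i+1}\le cJ_{i+1}$, as required.

It remains to handle the indices before the first safe one. Define $R_0=1$ and $R_{i+1}=cR_i-g_*$. This sequence is decreasing, and $R_1=\lambda$. We claim that every index is safe or satisfies

$$J_i\ge R_i\ge0,\qquad P_i\le(1-\tau^2)R_i^2. \tag{15}$$

Index $0$ satisfies (15). For the induction step, it suffices to consider an index $i$ that satisfies (15) and is not safe.

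For such an index $R_i>1/2$. Otherwise $R_i^2\le R_i/2$, and (13) would give

$$Z_i\le\frac{\omega(1+\tau^2)}2R_i+\omega\tau^2(J_i-R_i)\le cJ_i .$$

Next, $g_*\le cR_i$. This is clear for $i=0$. For $i\ge1$ we have $\lambda\ge R_i>1/2$, so $g_*=c-\lambda<c/2<cR_i$.

Since $i$ is not safe, $Z_i>cJ_i\ge g_*$, and hence $\ell_i=g_*$. Therefore $J_{i+1}\ge R_{i+1}\ge0$ and

$$P_{i+1}\le(1-\tau^2)\lambda(cR_i^2-g_*)\le(1-\tau^2)R_{i+1}^2 .$$

The last inequality follows from the identity

$$(cR-g_*)^2-\lambda(cR^2-g_*)=cg_*(R-1)^2 .$$

This proves the claim. Both alternatives imply $J_i\ge0$. □

**Lemma 5.7.** *For every choice of PDM parameters,*

$$\sqrt{V_{PDM}}\ \ge\ \frac{\eta(c)-t}{1-t}\,\sqrt W .$$

*Proof.* Run PDM on $f_0$ from $0$, with noise $\xi_j=(0,\zeta_j)$. Here the $\zeta_j$ are independent and uniform on the sphere of radius $\sigma$ in $\mathbb R^n$. The first coordinate of every iterate is nonnegative, so the formula for $G_0$ applies throughout.

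Write $\pi(m,y)=(m,\|y\|)$, and let $y'$ be the second component of $G_0(\theta_{i-1})$. The points $\pi(\theta_i)$ and $\Phi(\pi(\theta_{i-1}))$ have the same first coordinate. With $\zeta$ denoting the new noise vector, their second coordinates differ by

$$\Big|\,\|y'-\gamma\zeta\|-\sqrt{\|y'\|^2+\gamma^2\sigma^2}\,\Big|\le\frac{2\gamma|\langle y',\zeta\rangle|}{\sqrt{\|y'\|^2+\gamma^2\sigma^2}} .$$

Conditionally on the past, $\langle y',\zeta\rangle$ has second moment $\sigma^2\|y'\|^2/n$. The expectation of the right side is therefore at most $2\gamma\sigma/\sqrt n$. Since $\Phi$ is $c$-Lipschitz,

$$\mathbb E\big\|\pi(\theta_i)-\Phi^i(\pi(\phi_T))\big\|\le\varepsilon_n:=\frac{2\gamma\sigma}{(1-c)\sqrt n}\qquad(0\le i\le k).$$

Let $M_T$ be the first coordinate of $\phi_T$, and let $e_T=\mathbb E(B-M_T)_+$. Apply Lemma 5.6 to each realization of $\pi(\phi_T)$ and use convexity of the positive part. This gives

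$$e_{T+1}\le\sum_{i=0}^k a_i\big(c^i(e_T+\tau N)+\varepsilon_n\big)=t(e_T+\tau N)+\varepsilon_n . \tag{16}$$

We have $\mathbb EM_T\ge B-e_T$. By (7) and Lemma 5.5, it follows that

$$\liminf_{T\to\infty}\mathbb EM_T\ge B-\frac{t\tau N+\varepsilon_n}{1-t}=\frac{\eta(c)-t}{1-t}\sqrt W-\frac{\varepsilon_n}{1-t}.$$

Finally, replace $f_0$ by $f_\delta\in F^2_{\mu,L}$, keeping the same start and noise. The minimizer moves by at most $\kappa\delta$. Every iterate also moves by at most $\kappa\delta$, because $c\kappa\delta+\gamma L\delta=\kappa\delta$ and averaging preserves this bound. The $L^2$ error on $f_\delta$ is thus at least $\mathbb EM_T-2\kappa\delta$. Letting $\delta\to0$ and $n\to\infty$ proves the lemma. □

### 5.4. Summary

The quadratic gives a strong lower bound when averaging costs little in rate. The cone gives a strong lower bound in the remaining case. Together they yield the main theorem.

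**Theorem 5.8.** *Every choice of PDM parameters with rate $s$ satisfies*

$$V_{PDM}\ge\eta(s)^2\,V_{SGD}(s). \tag{17}$$

*For every $\bar s\in\big(\frac{\kappa-1}{\kappa+1},1\big)$,*

$$\inf_{\gamma,\,k,\,a:\ s\le\bar s}V_{PDM}=\eta(\bar s)^2\,\frac{\sigma^2}{\mu^2}\,\frac{1-\bar s}{1+\bar s}, \tag{18}$$

*and tail averages approach this infimum. Consequently,*

$$\inf_{\gamma,\,k,\,a}\ \frac{V_{PDM}}{V_{SGD}(s)}=\Big(1-\sqrt{\frac\mu L}\Big)^2. \tag{19}$$

*Proof.* Take $v$ and $\beta$ from Lemma 4.2. If $t\ge\eta(c)(1-\beta+\beta t)$, that lemma gives

$$\sqrt{V_{PDM}}\ge\eta(c)\sqrt{V_{SGD}(s)}.$$

Otherwise $\eta(c)-t>\eta(c)\beta(1-t)$. Lemma 5.7 and the inequality $\beta=(1+v)/2\ge\sqrt v$ then give

$$\sqrt{V_{PDM}}\ge\eta(c)\beta\sqrt W\ge\eta(c)\sqrt{V_{SGD}(s)} .$$

Since $c\le s$ and $\eta$ is decreasing, (17) follows. Both $\eta$ and $V_{SGD}$ are positive and decreasing, so (17) implies the lower bound in (18).

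For the upper bound, take a tail average of length $w$, with

$$k=w^2,\qquad \gamma=\frac{1-\bar s^{\,w/(w-1)}}{\mu}.$$

This step is admissible for large $w$, because $\bar s>\frac{\kappa-1}{\kappa+1}$. By (11), $t\le c^{k-w}=\bar s^{\,k}$, so the rate is at most $\bar s$.

As $w\to\infty$, we have $c\to\bar s$, while $\nu$, $Q(\lambda)$ and $p(\lambda)$ tend to zero by (11). Equations (7) and (10) give

$$\limsup_{w\to\infty}\sqrt{V_{PDM}}\le\eta(\bar s)\sqrt{V_{SGD}(\bar s)}.$$

This proves (18).

By (17), the ratio in (19) is at least $\eta(1)^2$. By (18) and the monotonicity of $V_{SGD}$, its infimum is at most $\eta(\bar s)^2$ for every $\bar s$ in the stated interval. Letting $\bar s\to1$ proves (19). □

Since $0<\eta<1$, PDM can strictly improve on SGD at every rate in this interval, but only by a bounded factor. For $\kappa=100$, the supremum of the reduction in limit noise is 19%. On the quadratic of Section 4, the same tail averages drive the limit noise to zero, by (11).

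The proofs also give the exact worst case for the averaging scheme of Polyak and Juditsky (1992), used with a constant step.

**Corollary 5.9.** *Let $\bar x_k$ be the average of the first $k$ iterates of SGD with step $\gamma\le2/(L+\mu)$. Then*

$$\sup_{\text{instances}}\ \limsup_{k\to\infty}\|\bar x_k-x^*\|_{L^2}=\frac{\gamma\sigma}{2}\left(\sqrt{\frac{2}{\gamma\mu}-1}-\sqrt{\frac{2}{\gamma L}-1}\right).$$

*The same equality holds with the bias $\|\mathbb E\bar x_k-x^*\|$ in place of the $L^2$ error.*

*Proof.* The right side is $B$. The point $\bar x_k$ is $\phi_1$ for the tail average with $w=k$, so (9)–(11) give the upper bound.

The instance in Lemma 5.7 does not depend on $k$. By (16), $e_1\le t(B+\tau N)+\varepsilon_n$, and $t\to0$ as $k\to\infty$. The lower limit of the bias on $f_\delta$ is therefore at least $B-\varepsilon_n-2\kappa\delta$. Let $n\to\infty$ and $\delta\to0$. Both statements follow, since the bias is at most the $L^2$ error. □

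Finally, weights that are optimal on a quadratic can lose to SGD on the full class. For $f(x)=\mu x^2/2$, the optimal weights of Beliakov (2022, Lemma 4.5) require

$$\gamma\mu\ge\frac{1-t}{1+(k-1)t}. \tag{20}$$

**Corollary 5.10.** *For all PDM parameters,*

$$1-\frac{1}{(1-t)\sqrt\kappa}\le\sqrt{\frac{V_{PDM}}{W}}\le1 .$$

*If $t\in(0,1)$ is fixed and the parameters satisfy (20) as $\kappa\to\infty$, then*

$$\liminf_{\kappa\to\infty}\frac{V_{PDM}}{V_{SGD}(s)}\ge\frac{1-t}{t\log(1/t)}>1 .$$

*Proof.* The first statement follows from Lemma 5.7, the bound $\eta(c)\ge1-\kappa^{-1/2}$, and (10). It implies $V_{PDM}/W\to1$ when $t$ is fixed.

Since $\gamma\mu\le2/(\kappa+1)$, condition (20) forces $k\to\infty$. The second statement now follows from (20) and the bounds

$$W\ge\frac{\sigma^2}{\mu^2}\,\frac{\gamma\mu}{2},\qquad V_{SGD}(s)=\frac{\sigma^2}{\mu^2}\tanh\frac{\log(1/t)}{2k}\le\frac{\sigma^2}{\mu^2}\,\frac{\log(1/t)}{2k}.$$

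□

## 6. Conclusion

We found the exact worst-case tradeoff between rate and limit noise for PDM on smooth strongly convex functions. Long cycles with tail averaging approach it, and the best ratio to the limit noise of SGD is $(1-\sqrt{\mu/L})^2$. The result covers every cycle length, all nonnegative weights, and the full step range of Beliakov (2022).

The worst case is taken over all dimensions. The exact optimum for a fixed dimension or a fixed cycle length is not determined here. Our lower bounds do not address negative weights or varying inner steps.
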